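# A short proof of a concentration bound for Gibbs measures, with optimal constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the inequality of Ramsay, Jagannath and Chenouri (2025a) for the distance between a draw from a Gibbs measure and the minimizers of the population risk. The proof compares the Gibbs density at two points and integrates once. The published statement is false as printed: the event is misstated, and a factor of two is lost in the last step of its proof. We prove the corrected statement under the original conditions, and show by a three-point example that the corrected constants are the best possible.

## 1 Introduction

When an empirical risk is hard to minimize, one can instead draw a parameter from the associated Gibbs measure. Ramsay et al. (2025a, Theorem 2.1) bound the probability that this draw lands far from the minimizers of the population risk. Their bound holds at finite sample size and finite inverse temperature, and extends an inequality from their work on differential privacy (Ramsay et al., 2025b).

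Results of this kind are usually proved by writing the Gibbs probability as a ratio and estimating the numerator and denominator separately; see, e.g., Martin & Syring (2022) and Mildner (2026). The proof of Ramsay et al. (2025a), the only one of their theorem that we know of, follows this pattern. It passes from the empirical Gibbs measure to the population one, bounds the population partition function from below, bounds the numerator from above, and recombines the estimates. This suggests a question:

> Can one obtain the same bound without estimating a partition function?

One can. Suppose that the empirical risk is everywhere larger on a set $F$ than on a set $B$, by at least $g$. Then the Gibbs density $p$ satisfies $p(\theta)\le e^{-\beta g}p(\eta)$ on $F\times B$. Integrating this inequality gives the bound, with its dependence on both the risk and the prior.

The idea of cancelling the normalization is not ours. McSherry & Talwar (2007, Lemma 7) prove the accuracy of the exponential mechanism by comparing the masses of two level sets, and theirs is the closest argument to the one given here. Their lemma concerns the empirical optimum and discards the prior mass of the bad set. We compare the two sets that appear in the theorem directly, which keeps that mass and makes the empirical optimum unnecessary. A related pointwise bound on the Gibbs density appears in Maurer (2025, proof of Theorem 3.1), where it is derived from a partition function estimate.

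We do not prove the published statement verbatim, because it has counterexamples. Section 2 states the corrected inequality and lists the differences. Section 3 shows that each of them is forced. The proof is in Section 4 and does not depend on Section 3.

## 2 The concentration inequality

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ on $\mathcal X$. Let $(\Theta,d)$ be a metric space with a prior probability measure $\pi$, and let $\ell:\Theta\times\mathcal X\to\mathbb R$ be a loss. We make the usual measurability assumptions throughout. Write
$$R(\theta)=\mathbb E_\mu\ell(\theta,X),\qquad \widehat R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,X_i).$$
Given the data and $\beta>0$, the estimator $\tilde\theta_n$ is drawn from
$$\nu_\beta(d\theta)\propto e^{-\beta\widehat R_n(\theta)}\,\pi(d\theta).$$
The hypotheses are those of Ramsay et al. (2025a).

**Condition 1.** The infimum $R^*$ of $R$ is attained, and $e^{-\beta\widehat R_n}$ is $\pi$-integrable.

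**Condition 2.** For some $L>0$ and all $\theta,\eta\in\Theta$, we have $|R(\theta)-R(\eta)|\le L\,d(\theta,\eta)$.

**Condition 3.** For some $t_0,c_1,c_2>0$, of which $t_0$ and $c_1$ may depend on $n$,
$$\Pr\Big(\sup_\Theta|\widehat R_n-R|\ge y\Big)\le c_1e^{-c_2ny^2}\qquad\text{for all }y\ge t_0 .$$

Let $A^*=\{\theta:R(\theta)=R^*\}$ and $B_r(A^*)=\{\theta:d(\theta,A^*)\le r\}$. The *minimum excess risk*, the *rate function of the prior* and the *calibration function* are
$$\alpha(t)=\inf_{B_t^c(A^*)}R-R^*,\qquad I(t)=-\log\pi(B_t^c(A^*)),\qquad \psi_\pi(\beta)=\inf_{r>0}\big[\beta Lr-\log\pi(B_r(A^*))\big].$$
Put $M(t)=\beta^{-1}I(t)\vee\alpha(t)$. We assume that $\pi(B_t^c(A^*))>0$, since otherwise the probability to be bounded is zero.

**Theorem 2.1.** *Under Conditions 1–3, for every $y\ge t_0$,*
$$\Pr\big(d(\tilde\theta_n,A^*)>t\big)\le c_1e^{-c_2ny^2}+e^{-\beta\alpha(t)-I(t)+\psi_\pi(\beta)+2\beta y}.\tag{2.1}$$
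*In particular, if $M(t)\ge4t_0$, then*
$$\Pr\big(d(\tilde\theta_n,A^*)>t\big)\le c_1e^{-c_2nM(t)^2/16}+e^{-\beta\alpha(t)/2-I(t)/2+\psi_\pi(\beta)}.\tag{2.2}$$
*The same bounds hold for $\Pr(\tilde\theta_n\in F)$, for any Borel set $F$ with $\pi(F)>0$, if $\alpha$, $I$ and $M$ are computed from $F$ in place of $B_t^c(A^*)$.*

Inequality (2.2) is the corrected form of the published theorem. It differs from the printed form in two ways.

*Remark 2.2 (The constants).* The printed statement has $2t_0$ in place of $4t_0$, and $1/4$ in place of $1/16$. Its proof reaches the right-hand side of (2.1), in equations 6.1 and 6.5 there, and sets $y=M(t)/2$. The step after equation 6.6 then accounts for $\beta y$ where the exponent contains $2\beta y$. What this choice of $y$ actually gives, on the whole range $M(t)\ge 2t_0$, is the bound
$$c_1e^{-c_2nM(t)^2/4}+e^{-(\beta\alpha(t)\wedge I(t))+\psi_\pi(\beta)}.$$

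The correction amounts to a relabelling of constants. If Condition 3 holds with $(t_0,c_1,c_2)$, it also holds with $(2t_0,c_1,c_2/4)$. Written in the latter constants, the hypothesis and the right-hand side of (2.2) are exactly the printed ones.

*Remark 2.3 (The event).* The printed event is $\{\max_{\theta\in A^*}d(\tilde\theta_n,\theta)\ge t\}$. The published proof integrates over $B_t^c(A^*)$, so the event that it treats is the one in (2.2). The last sentence of Theorem 2.1 covers the printed event as well, provided that $\alpha$ and $I$ are defined to match it.

## 3 A three-point model

We now check that neither correction can be avoided. Fix $0<b<1/2$, let $\Theta=\{0,b,1\}\subset\mathbb R$, and let $\pi$ be uniform on $\{b,1\}$. For real observations with mean zero, take
$$\ell(0,x)=0,\qquad \ell(b,x)=b+x,\qquad \ell(1,x)=1-x .$$
Then $R(\theta)=\theta$, so Conditions 1 and 2 hold with $A^*=\{0\}$ and $L=1$. The supremum in Condition 3 is $|\bar X|$, where $\bar X$ is the sample mean.

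For $b\le t<1$ and $\beta\ge1$, we have $B_t^c(A^*)=\{1\}$, $\alpha(t)=M(t)=1$ and $I(t)=\log2$. The choice $r=b$ shows that $\psi_\pi(\beta)\le\beta b+\log 2$. Hence
$$e^{-\beta\alpha(t)/2-I(t)/2+\psi_\pi(\beta)}\le\sqrt2\,e^{-\beta(1/2-b)}.\tag{3.1}$$
Put $a=(1-b)/2$, which can be any number in $(1/4,1/2)$. If $\bar X\ge a$, then $\widehat R_n(1)\le\widehat R_n(b)$, so that $\nu_\beta(\{1\})\ge1/2$. Thus
$$\Pr\big(d(\tilde\theta_n,A^*)>t\big)\ge\tfrac12\Pr(\bar X\ge a).\tag{3.2}$$

For a numerical counterexample, let $b=1/5$, $t=1/2$, $n=1$ and $\beta=20$, and let $X=\pm2/5$ with equal probability. Condition 3 holds with $(t_0,c_1,c_2)=(1/2,1,20)$, and $M(t)=2t_0$. The probability in (3.2) is at least $1/4$, while the printed bound is at most $e^{-5}+\sqrt2e^{-6}<0.011$.

The same model identifies all of the valid constants.

**Theorem 3.1.** *Let $K,\kappa>0$. The assertion that Conditions 1–3 and $M(t)\ge Kt_0$ always imply*
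$$\Pr\big(d(\tilde\theta_n,A^*)>t\big)\le c_1e^{-\kappa c_2nM(t)^2}+e^{-\beta\alpha(t)/2-I(t)/2+\psi_\pi(\beta)}\tag{3.3}$$
*is true if and only if $K\ge4$ and $\kappa\le1/16$.*

The proof is in Appendix A.

The printed event cannot be used in (3.3) for any $K$ and $\kappa$. In both of the following examples $\widehat R_n=R$, so Condition 3 holds with arbitrary constants, and the right-hand side of (3.3) tends to zero as $c_2,\beta\to\infty$.

- *The inequality must be strict.* In the model above, take $X\equiv0$ and $t=b$. Then $d(\tilde\theta_n,A^*)\ge t$ with probability one.
- *The distance must be to the nearest minimizer.* Take $\Theta=\{0,1,2\}$ with the uniform prior, $\ell(\theta,x)=\mathbb 1\{\theta=2\}$ and $t=1/2$. Here $\alpha(t)=1$ and $\psi_\pi(\beta)\le\log(3/2)$, but every point is at distance at least $1$ from one of the two minimizers.

## 4 Technical details

*Proof of Theorem 2.1.* Let $F$ be $B_t^c(A^*)$, or the given Borel set, and drop $t$ from the notation. Let $p=d\nu_\beta/d\pi$, and let $B=B_r(A^*)$ for any $r>0$ with $\pi(B)>0$. By definition $R\ge R^*+\alpha$ on $F$, and by Condition 2, $R\le R^*+Lr$ on $B$. So if the data satisfy $\sup_\Theta|\widehat R_n-R|<y$, then for all $\theta\in F$ and $\eta\in B$,
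$$p(\theta)=e^{-\beta(\widehat R_n(\theta)-\widehat R_n(\eta))}\,p(\eta)\le e^{-\beta(\alpha-Lr-2y)}\,p(\eta).$$
Integrate over $F\times B$ against $\pi\otimes\pi$ and use $\nu_\beta(B)\le1$ to get
$$\nu_\beta(F)\,\pi(B)\le e^{-\beta(\alpha-Lr-2y)}\,\pi(F).$$
Dividing by $\pi(B)$ and taking the infimum over $r$ gives $\nu_\beta(F)\le e^{-\beta\alpha-I+\psi_\pi(\beta)+2\beta y}$. By Condition 3, the remaining data have probability at most $c_1e^{-c_2ny^2}$. Since $\Pr(\tilde\theta_n\in F)=\mathbb E\,\nu_\beta(F)$, this proves (2.1). For (2.2), take $y=M/4$, so that $2\beta y\le(\beta\alpha+I)/2$. $\square$

The applications in Ramsay et al. (2025a) use their theorem through a sufficient condition on $n$ and $\beta$, their Lemma 6.1. We record its counterpart, in which the correction of Remark 2.2 costs only numerical factors.

**Lemma 4.1.** *Assume Conditions 1–3, $M(t)\ge4t_0$ and $\alpha(t)>0$, and let $0<\gamma<1$. Then $d(\tilde\theta_n,A^*)\le t$ with probability at least $1-\gamma$ whenever*
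$$n\ge\frac{16\log(2c_1/\gamma)}{c_2\,\alpha(t)^2}\qquad\text{and}\qquad\beta\ge4\,\frac{\log(2/\gamma)-\log\pi(B_{\alpha(t)/4L}(A^*))}{\alpha(t)}.$$

*Proof.* As $M(t)\ge\alpha(t)$, the first term of (2.2) is at most $\gamma/2$. Take $r=\alpha(t)/4L$ in the definition of $\psi_\pi$ and use $I(t)\ge0$. The second term is then at most $e^{-\beta\alpha(t)/4}/\pi(B_r(A^*))\le\gamma/2$. $\square$

*Remark 4.2 (Other tails).* Condition 3 enters the proof of Theorem 2.1 only as a bound on $\Pr(\sup_\Theta|\widehat R_n-R|\ge y)$. Any other bound on this probability can replace the first term of (2.1). This includes the large deviation bounds considered by Ramsay et al. (2025a, Remark 2.2).

## A Optimality of the constants

*Proof of Theorem 3.1.* If $K\ge4$ and $\kappa\le1/16$, the assertion follows from (2.2).

Conversely, suppose that the assertion is true. Apply it to the model of Section 3 with $t=1/2$ and $t_0=1/K$, and let $\beta\to\infty$. By (3.1) and (3.2),
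$$\tfrac12\Pr(\bar X\ge a)\le c_1e^{-\kappa c_2n}\tag{A.1}$$
for every $a\in(1/4,1/2)$, whenever Condition 3 holds with $(1/K,c_1,c_2)$.

If $K<4$, choose such an $a$ with $a<1/K$, and let $X=\pm a$ with equal probability. Then $|\bar X|<t_0$, so Condition 3 holds with $c_1=1$ and any $c_2$. The left-hand side of (A.1) equals $2^{-n-1}$, so (A.1) fails for large $c_2$.

If $\kappa>1/16$, choose such an $a$ with $a^2<\kappa$, and let $X\sim\mathcal N(0,1)$. The Gaussian tail bound $\Pr(|\bar X|\ge y)\le2e^{-ny^2/2}$ gives Condition 3 with $c_1=2$ and $c_2=1/2$. Integrating the standard normal density over $[a\sqrt n,a\sqrt n+1]$ gives
$$\Pr(\bar X\ge a)\ge\tfrac13e^{-(a\sqrt n+1)^2/2}.$$
The right-hand side of (A.1) is $2e^{-\kappa n/2}$, so (A.1) fails for large $n$. $\square$
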